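\documentclass[11pt,onecolumn]{article}

\usepackage{bm,amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\ey}{\varepsilon_{\bf y}}
\newcommand{\ee}{{\rm e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bE}{{\bf E}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\br}{{\bf r}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ty}{\tilde{\bf y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Eor}{\mathcal{E}_{\rm or}}

\begin{document}

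\title{Minimax Recovery Performance of Compressive Sensing against Entrywise Tolerances and Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensing matrix built in hardware agrees with its design only up to a tolerance, and its output is noisy. This paper determines how accurately all $K$-sparse signals can be recovered when each matrix entry has relative error at most $\eps$ and the measurement vector has relative error at most $\ey$. The optimum is taken over all $M\times N$ matrices and all recovery algorithms. For $N\ge K^2$ and $M$ at least nearly linear in $K$, the minimax relative error is found up to absolute constants. Apart from an explicit logarithmic factor in the last term, it is
\[
\eps+\ey+\sqrt{\eps\,\ey}\,\left(K^2/M\right)^{1/4},
\]
truncated at one. Thus the two perturbations interact. Either one alone can be tolerated with bounded amplification by a nearly linear number of measurements, while tolerating both takes on the order of $K^2\log N/\log K$. The upper bound is attained by a greedy pursuit with replacement on a multiscale sparse matrix, and it extends to compressible signals. The lower bound holds even when the support is known a priori. It also follows that oracle least squares, the usual benchmark, can be worse than the new pursuit by a factor of nearly $\sqrt K$ on the same matrix.

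\textbf{Keywords:} Compressive sensing, \, general perturbations, \, entrywise tolerance, \, minimax error, \, sensing matrix design, \, greedy pursuits, \, oracle recovery.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) \cite{CRT,Donoho} acquires a $K$-sparse signal $\bs\in\mathbb{R}^N$ through $M\ll N$ linear measurements $\bA\bs$. A physical sensor does not realize the nominal matrix $\bA$ exactly. What it delivers is
\begin{align}\label{model}
\ty=(\bA+\bE)\bs+\be,
\end{align}
where the system perturbation $\bE$ and the measurement noise $\be$ are unknown. The designer needs to know how precisely the sensor must be built, how many measurements it must take, and which matrix makes the best use of that precision.

\subsection{Overview of Perturbation Analysis}

Herman and Strohmer \cite{HS} proved that basis pursuit is stable against both perturbations under the restricted isometry property (RIP). Herman and Needell \cite{HN} treated compressive sampling matching pursuit (CoSaMP). Chen and Gu \cite{CG} gave one bound for three greedy pursuits with replacement, namely CoSaMP \cite{CoSaMP}, subspace pursuit \cite{SP}, and iterative hard thresholding \cite{IHT}. For sparse signals these results have the form
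\begin{align}\label{known}
\frac{\|\bs-\hat\bs\|_2}{\|\bs\|_2}\le C\left(\ey+\eps_{\bA}^{(K)}\right),\qquad
\eps_{\bA}^{(K)}=\frac{\|\bE\|_2^{(K)}}{\|\bA\|_2^{(K)}},
\end{align}
where $\ey$ is the relative noise level and $\|\cdot\|_2^{(K)}$ is the largest spectral norm of a $K$-column submatrix. Both \cite{HS} and \cite{CG} compare (\ref{known}) with oracle recovery, meaning least squares on the true support, and find errors of the same order.

\subsection{Overview of Entrywise Tolerances}

The quantity $\eps_{\bA}^{(K)}$ depends on the sparsity and on the chosen matrix as well as on the hardware. A manufacturing specification is usually a tolerance: every component is within a given percentage of its nominal value, and an absent connection stays absent. This paper therefore assumes
\begin{align}\label{admissible}
|E_{ij}|\le\eps\,|A_{ij}|\quad\text{for all }i,j,\qquad \|\be\|_2\le\ey\|\bA\bs\|_2.
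\end{align}
The first condition is the componentwise model of numerical analysis \cite{OP}. It also describes the rounding of $\bA$ to floating point numbers. The second is the noise model of \cite{HS,CG}. As in those works the errors may be systematic, so no distribution is assumed for them.

Under (\ref{admissible}) the choice of matrix matters greatly. If all entries of $\bA$ have equal magnitude, every recovery algorithm amplifies $\eps$ by a factor of order $\sqrt K$, however large $M$ is (see Remark~1). Sparse matrices collect fewer errors in each measurement, but RIP matrices with few rows cannot be very sparse \cite{Chandar,NN}. To our knowledge, the best achievable error has not been determined before.

\subsection{Our Work}

This paper finds the minimax error under (\ref{admissible}) over all matrices and all algorithms. The answer, stated in Theorem~\ref{main}, has three consequences.

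First, the factor $\sqrt K$ can be removed entirely. With $O(K\log N\log^2K)$ measurements and no noise, a greedy pursuit recovers every $K$-sparse signal with relative error $O(\eps)$.

Second, the two perturbations do not simply add. When $\eps=\ey$, a nearly linear number of measurements forces an amplification of about $K^{1/4}$. Bounded amplification requires on the order of $K^2\log N/\log K$ measurements. Neither unlimited computation nor knowledge of the support removes this barrier.

Third, oracle least squares is not optimal in this model. On every RIP matrix its worst-case error is at least of order $\eps K/\sqrt M$, and so is the right side of (\ref{known}). On its optimal matrix, the new pursuit matches up to a constant the best oracle algorithm run on the best matrix for that oracle.

Section~2 describes the matrix and the algorithm. Section~3 states the main theorems and derives the upper bounds. Section~4 proves the lower bounds for oracle recovery. Section~5 discusses related works and Section~6 concludes. Three probabilistic lemmas are proved in the appendices.

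\section{Preliminary}

\subsection{Notations and Assumptions}

Throughout, $K\ge2$, $N\ge2K$, $\eps,\ey\in[0,1]$, and $L=\log N$, with natural logarithms. Absolute values of vectors and matrices, and inequalities between them, are entrywise. The vector $\bs_K$ is a best $K$-term approximation of $\bs$, and $\bs_K^c=\bs-\bs_K$. For an index set $T$, $\bs_T$ keeps the entries in $T$, $\bA_T$ keeps the columns in $T$, and ${\bf 1}_T$ is the indicator vector. The restricted isometry constant $\delta_K$ is the maximum of $\big|\|\bA\bs\|_2^2-1\big|$ over $K$-sparse unit vectors. Clipping is denoted by $\psi_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $C,c$ denote positive absolute constants.

\begin{definition}
The minimax error is
\[
\Err=\inf_{\bA\in\mathbb{R}^{M\times N}}\ \inf_{\rm R}\ \sup_{\bs,\bE,\be}\frac{\|\bs-{\rm R}(\bA,\ty)\|_2}{\|\bs\|_2},
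\]
where $\rm R$ is an arbitrary map, $\bs\ne{\bf 0}$ is $K$-sparse, and $\bE,\be$ obey (\ref{admissible}). The oracle minimax error $\Eor$ is defined in the same way, except that $\rm R$ also receives ${\rm supp}(\bs)$.
\end{definition}

Clearly $\Eor\le\Err\le1$. The construction below uses three absolute constants. A large constant $\kappa$ is fixed first. A small constant $\gamma$ and a large constant $C_0$ are then chosen in terms of $\kappa$.

\subsection{Multiscale Sensing Matrix}\label{design}

A \emph{block} with $m$ rows and degree $d$ is a random $m\times N$ matrix $\bB$ with independent entries. Each entry equals $1$ or $-1$ with probability $\vartheta/2$ each and is zero otherwise, where $\vartheta=d/m$ is the density.

The design has one parameter $\theta\in[1/K,1]$, and it requires
\begin{align}\label{rows}
C_0KL\log^2(\ee/\theta)\le M\le N.
\end{align}
Put $t_l=2^{l-1}\kappa\sqrt\theta$ for $l\ge1$, and let $J\ge0$ be the number of $l$ with $t_l<1$. Then $J\le\log(1/\theta)$. The indices $1,\dots,J$ are called \emph{levels}.

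The \emph{base block} has $\lceil M/2\rceil$ rows, density $\theta$, and degree $d_0=\theta\lceil M/2\rceil$. Level $l$ is served by the base block if $d_0\ge\kappa JL\sqrt K\,t_l$. Otherwise it is served by an independent block of its own, with $\lfloor M/(2J)\rfloor$ rows and degree $\kappa JL\sqrt K\,t_l$. The matrix $\bA$ is formed by stacking the normalized blocks $\bB/\sqrt d$ and filling any remaining rows with zeros.

Take $C_0\ge4\kappa^2$. Since $\theta\ge1/K$, the block serving level $l$ satisfies
\begin{align}\label{params}
m\ge\kappa^2JKL,\quad d\ge\kappa JL\sqrt K\,t_l\ge\kappa^2JL,\quad
\vartheta\le\frac{t_l\sqrt\theta}{\kappa},\quad \frac{t_l^2}{\vartheta}\ge2^{l-1}\kappa^2.
\end{align}
Every block has $d\ge d_0\ge\kappa^2L$. By the Chernoff bound, with probability at least $1-1/(4N)$,
\begin{align}\label{degree}
\text{each column of each block has between $d/2$ and $2d$ nonzero entries.}
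\end{align}

The densities balance two effects. To determine an entry of size $t$ in a unit signal, a block must be sparse enough that the tolerance errors in a typical row sum to less than $t$. It must also be dense enough that $K$ other columns cannot disturb most rows of the entry in question. The suitable range of densities moves with $t$, which is why several blocks are used.

\subsection{Multiscale Pursuit with Replacement}

The algorithm replaces the correlation $\bA^{\rm T}\br$ of iterative hard thresholding by a nonlinear proxy ${\bf P}(\br)$. For each block $\bB$, let $\bm\rho$ be $\sqrt d$ times the part of $\br\in\mathbb{R}^M$ in the rows of that block. Put $\tau=44t_1$ and define
\begin{align*}
\bb&=d_0^{-1}\bB^{\rm T}\psi_\tau(\bm\rho)&&\text{from the base block},\\
\mu_j^{(l)}&={\rm median}\{B_{ij}\rho_i:\ B_{ij}\ne0\}&&\text{from the block serving level }l.
\end{align*}
If some level has $|\mu_j^{(l)}|\ge21t_l$, take the largest such $l$ and set $P_j(\br)=\psi_{45t_l}(\mu_j^{(l)})$. Otherwise set $P_j(\br)=b_j$. Note that ${\bf P}({\bf 0})={\bf 0}$.

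The pseudo code is in Table~\ref{code}. It uses neither $\eps$ nor $\ey$. One iteration costs $O(J+1)$ operations per nonzero entry of $\bA$.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{The Pseudo Code of Multiscale Pursuit}\label{code}
\begin{center}
\begin{tabular}{l}
\toprule[1pt]
{\bf Initialization}\\
\hspace{1.5em}1. $\bs^{[0]}={\bf 0}$, $R_0=2\|\ty\|_2/\gamma$ (if $\ty={\bf 0}$, all iterates are $\bf 0$);\\
\hline
{\bf Repeat} for $n=0,1,2,\dots$\\
\hspace{1.5em}2. ${\bf q}=\bs^{[n]}+R_n{\bf P}\big((\ty-\bA\bs^{[n]})/R_n\big)$;\\
\hspace{1.5em}3. $\bs^{[n+1]}={\bf q}_K$ if $\|{\bf q}_K-\bs^{[n]}\|_2\le2R_n$, and $\bs^{[n+1]}=\bs^{[n]}$ otherwise;\\
\hspace{1.5em}4. $R_{n+1}=R_n/2$;\\
{\bf Until} $R_{n+1}$ is below the desired precision\\
\bottomrule[1pt]
\end{tabular}
\end{center}
\end{table}

\section{Recovery Performance against Both Perturbations}

\subsection{Error Bounds}

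The interaction of the perturbations is measured by
\begin{align}
\Xi&=\sqrt{\eps\,\ey}\left(\frac{K^2L}{M\lambda}\right)^{1/4},\qquad
\lambda=\log\left(\ee+\frac{\eps^2M}{\ey^2L}\right),\label{Xi}\\
\Upsilon&=\min\left\{\sqrt{\eps\,\ey}\left(\frac{K^2}{M}\right)^{1/4},\ \ey\sqrt{\frac NM}\right\},\label{Ups}
\end{align}
with $\Xi=0$ if $\eps\ey=0$. The main result is the following.

\begin{theorem}\label{main}
Suppose $C_0KL\log^2(\ee K)\le M\le N$. If $N\ge K^2$, then
\begin{align}\label{law}
\Err\asymp\Eor\asymp\min\{1,\ \eps+\ey+\Xi\}.
\end{align}
Without the assumption $N\ge K^2$, both errors are determined up to a factor $L$:
\begin{align}\label{law2}
\min\{1,\ \eps+\ey+\Upsilon\}\lesssim\Eor\le\Err\lesssim\min\{1,\ \eps+\ey+L\Upsilon\}.
\end{align}
\end{theorem}

The upper bounds rest on a guarantee that also covers compressible signals. Define
\[
G(\theta)=1+\sqrt{\frac{KL}{M\theta\log(\ee/\theta)}}.
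\]

\begin{theorem}\label{pursuit}
Suppose $\theta\in[1/K,1]$ and (\ref{rows}) holds. With probability at least $1-1/N$, the matrix of Section~\ref{design} satisfies $\|\bA\|_2^{(K)}\lesssim G(\theta)$ and has the following property. For all $\bs\in\mathbb{R}^N$, all $|\bE|\le\eps|\bA|$, all $\be$, and all $n$, multiscale pursuit satisfies
\begin{align}\label{abs}
\big\|\bs-\bs^{[n]}\big\|_2\lesssim2^{-n}\|\ty\|_2+\|\bs_K^c\|_2+\frac{\|\bs_K^c\|_1}{\sqrt K}
+\eps\left(\|\bs\|_2+\sqrt\theta\,\|\bs\|_1\right)+\|\be\|_2.
\end{align}
In particular, if $\bs$ is $K$-sparse and (\ref{admissible}) holds, the limit $\hat\bs$ of the iterates satisfies
\begin{align}\label{rel}
\|\bs-\hat\bs\|_2\lesssim\left(\sqrt{K\theta}\,\eps+G(\theta)\,\ey\right)\|\bs\|_2.
\end{align}
\end{theorem}

\subsection{Proof of Theorem~\ref{pursuit}}

Write
\[
\mathcal N(\bff,\bu,\be)=\|\bff\|_2+\frac{\|\bff\|_1}{\sqrt K}+\|\bu\|_2+\sqrt\theta\,\|\bu\|_1+\|\be\|_2.
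\]
Call $(\bz,\br)$ a \emph{regular pair} if $\bz$ is $2K$-sparse, $\|\bz\|_2\le1$, and there are $\bff,\bw,\be$ and $\bu\ge{\bf 0}$ with
\begin{align}\label{regular}
\br=\bA(\bz+\bff)+\bw+\be,\qquad|\bw|\le|\bA|\bu,\qquad\mathcal N(\bff,\bu,\be)\le\gamma.
\end{align}
For such a pair, let $F_l=\{j:|\mu_j^{(l)}-z_j|>t_l\}$ be the set on which level $l$ fails. Each of the next three lemmas holds on the event (\ref{degree}), outside a further event of probability at most $1/(4N)$. Their proofs are in Appendices~A, B and~C.

\begin{lemma}\label{median}
Every regular pair satisfies $\sum_{l=1}^Jt_l^2|F_l|\le10^{-6}$.
\end{lemma}

\begin{lemma}\label{clip}
Every regular pair satisfies $\|(\bb-\bz)_T\|_2\le1/10$ for all $T$ with $|T|\le2K$ and $\|\bz_T\|_\infty\le\tau/2$.
\end{lemma}

\begin{lemma}\label{gain}
It holds that $\|\bA\|_2^{(K)}\lesssim G(\theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{pursuit}]
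We first show that every regular pair satisfies
\begin{align}\label{proxy}
\|({\bf P}(\br)-\bz)_T\|_2\le1/4\qquad\text{whenever }|T|\le2K.
\end{align}
Fix $j$. Let $l$ be the largest level with $j\in F_l$ or $|\mu_j^{(l)}|\ge21t_l$, and let $l=0$ if there is none. Then $|z_j|\le22t_{l+1}$. For $l<J$ this holds because level $l+1$ meets neither condition, and for $l=J$ it holds because $t_{J+1}\ge1$. There are three cases.
\begin{itemize}
\item If $l=0$, then $|z_j|\le\tau/2$ and $P_j=b_j$.
\item If $l\ge1$ and $j\notin F_l$, then $21t_l\le|\mu_j^{(l)}|\le45t_l$. Hence $P_j=\mu_j^{(l)}$ and $|P_j-z_j|\le t_l\le|z_j|/20$.
\item If $l\ge1$ and $j\in F_l$, then $|P_j|\le\max\{45t_l,2\tau\}\le88t_l$ by (\ref{degree}). Hence $|P_j-z_j|\le132t_l$.
\end{itemize}
By Lemmas~\ref{median} and~\ref{clip}, the square of the left side of (\ref{proxy}) is at most $10^{-2}+20^{-2}+132^2\cdot10^{-6}<1/16$.

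Now put $R_*=\mathcal N(\bs_K^c,\eps|\bs|,\be)/\gamma$, and note that $|\bE\bs|\le|\bA|(\eps|\bs|)$. We claim that
\begin{align}\label{start}
\|\bs_K\|_2\le R_0/2+R_*.
\end{align}
If not, dividing the identity ${\bf 0}=\bA(\bs_K+\bs_K^c)+\bE\bs+(\be-\ty)$ by $\|\bs_K\|_2$ shows that $(\bs_K/\|\bs_K\|_2,{\bf 0})$ is a regular pair. This contradicts (\ref{proxy}), since ${\bf P}({\bf 0})={\bf 0}$.

By step~3, the iterates travel a total distance of at most $4R_n$ after time $n$, so they converge. If $R_0\le2R_*$, this fact and (\ref{start}) give $\|\bs_K-\bs^{[n]}\|_2\le10R_*$ for all $n$.

If $R_0>2R_*$, then $\|\bs_K-\bs^{[0]}\|_2\le R_0$. Suppose that $\|\bs_K-\bs^{[n]}\|_2\le R_n$ and $R_n\ge R_*$. Then $\bz=(\bs_K-\bs^{[n]})/R_n$ and $\br=(\ty-\bA\bs^{[n]})/R_n$ form a regular pair. Let $T={\rm supp}({\bf q}_K)\cup{\rm supp}(\bs_K)$. Since ${\bf q}_K$ is a best $K$-term approximation of ${\bf q}_T$,
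\[
\|{\bf q}_K-\bs_K\|_2\le2\|({\bf q}-\bs_K)_T\|_2=2R_n\|({\bf P}(\br)-\bz)_T\|_2\le R_{n+1}.
\]
The update is therefore accepted, and the induction continues until the first $n$ with $R_n<R_*$. From then on the distance to $\bs_K$ stays below $5R_*$.

In all cases $\|\bs_K-\bs^{[n]}\|_2\le R_n+10R_*$, which gives (\ref{abs}). Inequality (\ref{rel}) follows from Lemma~\ref{gain}, $\|\bs\|_1\le\sqrt K\|\bs\|_2$, and $K\theta\ge1$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{main}}

If $\eps=0$, use (\ref{rel}) with $\theta=1$. If $\ey=0$, use it with $\theta=1/K$. Otherwise put $X=\eps^2M/(\ey^2L)$ and $\theta_*=(X\lambda)^{-1/2}$. Direct substitution gives
\begin{align}\label{balance}
\Xi^2=\eps^2K\theta_*=\frac{\ey^2KL}{M\theta_*\lambda}.
\end{align}
Moreover,
\begin{align}\label{logs}
\lambda/2\le\log(\ee/\theta_*)\le2\lambda\qquad\text{if }\theta_*\le1.
\end{align}
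The left inequality follows from $\lambda\le\log(\ee+\theta_*^{-2})$. The right one follows from $\log(\ee/\theta_*)=1+\frac12\log X+\frac12\log\lambda$.

Choose $\theta$ to be the point of $[1/K,1]$ nearest to $\theta_*$. Then $\sqrt{K\theta}\,\eps\le\eps+\Xi$. If $\theta_*>1$, then $G(\theta)\le2$. If $\theta_*\le1$, then $G(\theta)\ey\le G(\theta_*)\ey\lesssim\ey+\Xi$ by (\ref{balance}) and (\ref{logs}), because $G$ decreases on $(0,1]$. Thus (\ref{rel}) gives $\Err\lesssim\eps+\ey+\Xi$, whether or not $N\ge K^2$.

Since $\lambda\ge1$, this also handles the first term of the minimum in (\ref{Ups}). For the second term take $\theta=1/K$. Seginer's theorem \cite{Seginer} states that, for a matrix with independent identically distributed centered entries, the expected squared spectral norm is at most a constant times the sum of the expected largest squared row norm and the expected largest squared column norm. For a block, both are $O(\vartheta N)$ by the Chernoff bound, since $\vartheta N\ge d\ge L$. Hence
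\[
\Ex\|\bA\|_2^2\lesssim\sum_{\rm blocks}\frac Nm\lesssim(1+J)^2\frac NM.
\]
By Markov's inequality, some realization satisfies both Theorem~\ref{pursuit} and $\|\bA\|_2\lesssim L\sqrt{N/M}$. Then (\ref{abs}) gives $\Err\lesssim\eps+L\ey\sqrt{N/M}$. \qed

\subsection{Discussion}

{\bf Remark 1} With $\theta=1/K$ and $\ey=0$, the relative error is $O(\eps)$ from $O(KL\log^2K)$ measurements. The tolerance needed for a given accuracy is then independent of $K$ and $N$. For comparison, let all entries of $\bA$ be $\pm1$, and let $K-1$ entries of $\bs$ equal $1/\sqrt{K-1}$. An admissible $\bE$ can move each measurement by $\eps\sqrt{K-1}$ in either direction. It can thus hide a change of that size in the remaining entry from any algorithm.

{\bf Remark 2} Let $N\ge K^2$ and let $\eps=\ey$ be small. By (\ref{law}), the optimal amplification is
\[
\frac{\Err}{\eps}\asymp1+\left(\frac{K^2L}{M\log(\ee+M/L)}\right)^{1/4}.
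\]
It is bounded if and only if $M\gtrsim K^2\log N/\log K$. Values of $M$ below the range of Theorem~\ref{main} do no better, since zero rows can be appended. Below this threshold the designer must choose which perturbation to resist. The parameter $\theta$ makes that choice: lowering it reduces the coefficient of $\eps$ in (\ref{rel}) and raises that of $\ey$.

{\bf Remark 3} The results concern the worst case over signals and errors, with sparsity in the canonical basis. The basis matters. For a signal sparse in a Hadamard basis, each measurement can be a single sample, and a tolerance then acts just like relative measurement noise. The absolute constants have not been optimized. We also do not know whether the factor $\log^2(\ee K)$ in the condition on $M$ can be reduced.

\section{Comparison with Oracle Recovery}

\subsection{Lower Bound Analysis of Oracle Recovery}

The next theorem completes the proof of Theorem~\ref{main}. It places no restriction on the signs, magnitudes or pattern of the matrix entries.

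\begin{theorem}\label{lower}
For every $M$, it holds that $\Eor\gtrsim\min\{1,\eps+\ey+\Upsilon\}$. If $N\ge K^2$ and $M\ge KL$, then $\Eor\gtrsim\min\{1,\eps+\ey+\Xi\}$.
\end{theorem}

The idea is to split $\bA$ by the size of its entries. Large entries carry little energy, so the noise can hide their effect. The small entries of a row have a noticeable effect only when there are many of them, and then their tolerances can hide it.

Fix $\bA$ and put $k=\lfloor K/2\rfloor\ge K/3$. The case $\bA={\bf 0}$ is trivial. The model is invariant under scaling, so assume $\|\bA\|_2^{(k)}=1$. Call $\bA$ \emph{$(a,\zeta)$-flat} if the squares of its entries of magnitude greater than $a$ sum to at most $N\zeta^2$.

\begin{lemma}\label{flat}
The matrix $\bA$ is $(a,\zeta)$-flat in each of the following cases.
\begin{enumerate}
\item[(i)] $a^2=1/k$ and $\zeta^2=M/N$.
\item[(ii)] $a^2=4/(kp)$ and $\zeta^2=16M/(kph)$, where $p,h$ are positive integers with $ph\le M$ and $h(5\ee h)^p\le N/k$.
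\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $\bg$, any $k$ entries of $\bA^{\rm T}\bg$ have squared sum at most one. Hence fewer than $k$ of its entries exceed $1/\sqrt k$ in magnitude. Writing $\ba_j$ for the columns of $\bA$, we get
\begin{align}\label{test}
\sum_{j:\ |\langle\bg,\ba_j\rangle|>1/\sqrt k}\langle\bg,\ba_j\rangle^2\le1.
\end{align}
Summing over the coordinate vectors $\bg$ proves (i).

For (ii), divide the rows into at most $2M/(ph)$ groups of size $ph$, adding zero rows if necessary. Fix a group, and let $q_j$ be the $\ell_2$ norm of the $p$ largest entries of column $j$ in it. If $q_j\le2/\sqrt k$, fewer than $p$ entries of this column in the group exceed $a$ in magnitude. Their squares sum to at most $4/k$.

For the other columns, let $\mathcal G$ be a union of $1/2$-nets of the unit spheres on all $p$-subsets of the group, with $|\mathcal G|\le\binom{ph}{p}5^p\le(5\ee h)^p$. Each such column has some $\bg\in\mathcal G$ with $|\langle\bg,\ba_j\rangle|\ge q_j/2>1/\sqrt k$. By (\ref{test}), their values $q_j^2$ sum to at most $4|\mathcal G|$. The full energy of column $j$ in the group is at most $hq_j^2$. The group therefore contributes at most $4N/k+4h|\mathcal G|\le8N/k$. Summing over the groups proves (ii).
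\end{proof}

\begin{lemma}\label{twopoint}
Let $0<\eta\le1/2$. Suppose that $\eta\le\max\{\eps,\ey\}/2$, or that $\eps>0$ and $\bA$ is $(a,\zeta)$-flat with
\begin{align}\label{hide}
4\eta^2\zeta^2+\frac{3M\eta^4a^2}{2k\eps^2}\le\frac{\ey^2}{4}.
\end{align}
Then every oracle algorithm has worst-case relative error at least $2\eta/5$ on $\bA$.
\end{lemma}

\begin{proof}
Let $\bv$ be a $k$-sparse unit vector with $\|\bA\bv\|_2=1$. Let $T$ consist of $k$ indices outside its support, and let $\bz$ be supported on $T$ with entries $\pm\eta/\sqrt k$. Define
\[
\bs=2\bv+\frac{{\bf 1}_T}{\sqrt k},\qquad\bs^\pm=\bs\pm\bz,\qquad{\bf c}=\frac{\eps}{2\sqrt k}|\bA|{\bf 1}_T.
\]
The signals $\bs^\pm$ are $K$-sparse and have the same support. They satisfy $\|\bs^\pm\|_2\le5/2$, $\|\bA\bs^\pm\|_2\ge1/2$, and $\eps|\bA||\bs^\pm|\ge{\bf c}$.

Suppose that $T$ and the signs can be chosen so that
\begin{align}\label{excess}
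\big\|(|\bA\bz|-{\bf c})_+\big\|_2\le\ey/2.
\end{align}
Then $\bA\bz=\bw+\be$ with $|\bw|\le{\bf c}$ and $\|\be\|_2\le\ey/2$. With the convention $0/0=0$, set
\[
E_{ij}^\pm=\mp\frac{w_i|A_{ij}|\,{\rm sign}(s_j^\pm)}{(|\bA||\bs^\pm|)_i},\qquad\be^\pm=\mp\be.
\]
Both choices obey (\ref{admissible}), and both produce the observation $\bA\bs$. Any estimate is at distance at least $\eta$ from one of $\bs^\pm$, which gives the conclusion.

It remains to arrange (\ref{excess}). If $\eta\le\eps/2$, then $|\bA\bz|\le{\bf c}$. If $\eta\le\ey/2$, then $\|\bA\bz\|_2\le\ey/2$. Otherwise assume (\ref{hide}), and write $\bA=\bA'+\bA''$, where $\bA'$ holds the entries of magnitude greater than $a$. Choose $T$ to index the $k$ shortest columns of $\bA'$ outside ${\rm supp}(\bv)$, and choose the signs independently at random. Then $\Ex\|\bA'\bz\|_2^2\le2\eta^2\zeta^2$.

For row $i$, put $Y=(\bA''\bz)_i$ and $\ell=\sum_{j\in T}|A''_{ij}|$. If $\ell=0$, then $Y=0$. Otherwise $c_i\ge\eps\ell/(2\sqrt k)>0$, and
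\[
\Ex Y^4\le3(\Ex Y^2)^2\le3\left(\eta^2a\ell/k\right)^2.
\]
Since $(|Y|-c_i)_+\le Y^2/(4c_i)$, it follows that $\Ex(|Y|-c_i)_+^2\le3\eta^4a^2/(4k\eps^2)$. Finally,
\[
(|(\bA\bz)_i|-c_i)_+^2\le2(\bA'\bz)_i^2+2(|Y|-c_i)_+^2.
\]
The expected sum over $i$ is at most the left side of (\ref{hide}), so some choice of signs satisfies (\ref{excess}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Lemma~\ref{twopoint} gives $\Eor\ge\max\{\eps,\ey\}/5$, so assume $\eps\ey>0$. With Lemma~\ref{flat}(i), condition (\ref{hide}) holds for $\eta=c\min\{1,\Upsilon\}$ and small $c$. This proves the first assertion.

For the second, we may assume $\Xi>\max\{\eps,\ey\}$. Then (\ref{balance}) and $M\ge KL$ give $1/K<\theta_*\le1$. Put
\[
h=\lceil1/\theta_*\rceil,\qquad p=\lfloor L/(16\lambda)\rfloor.
\]
If $p\ge1$, then $p\ge L/(32\lambda)$ and $ph\le KL\le M$. By (\ref{logs}) and $N\ge K^2$,
\[
h(5\ee h)^p\le(20\ee/\theta_*^2)^p\le(\ee/\theta_*)^{4p}\le\ee^{8\lambda p}\le\sqrt N\le N/k,
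\]
so Lemma~\ref{flat}(ii) applies. If $p=0$, then $\lambda/L>1/16$, and we use Lemma~\ref{flat}(i) together with $1/N\le\theta_*/K$. In both cases $\bA$ is $(a,\zeta)$-flat with
\[
a^2\lesssim\frac{\lambda}{KL},\qquad\zeta^2\lesssim\frac{M\theta_*\lambda}{KL}=\frac{\ey^2}{\Xi^2}.
\]
The left side of (\ref{hide}) is then at most $C\ey^2(\eta^2/\Xi^2+\eta^4/\Xi^4)$. Taking $\eta=c\min\{1,\Xi\}$ completes the proof.
\end{proof}

\subsection{Error of Oracle Least Squares}

Oracle least squares returns $\bA_S^\dagger\ty$ on $S={\rm supp}(\bs)$. The following corollary shows that it can be far from the best use of the data.

\begin{corollary}\label{LS}
Let $N\ge K^2$ and $\be={\bf 0}$. For every $\bA$ with $\delta_K\le1/2$, there are a $K$-sparse $\bs$ and a perturbation $|\bE|\le\eps|\bA|$ for which both $\eps_{\bA}^{(K)}$ and the relative error of oracle least squares are at least $c\,\eps K/\sqrt M$. On the other hand, if $CKL\log^2(\ee K)\le M\le N$, there is a matrix with $\delta_K\le1/2$ on which all $K$-sparse signals can be recovered by multiscale pursuit with relative error $O(\eps)$.
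\end{corollary}

\begin{proof}
The least squares error is $\bA_S^\dagger\bE\bs$. Its worst relative size is $D\eps$, where $D$ does not depend on $\eps$. The choice $\bE=\eps\bA$ shows $D\ge1$, so we may assume $\Gamma=K/\sqrt M\ge1$. If noise is added, the relative error is at most $D\eps+\sqrt3\,\ey$. Apply Theorem~\ref{lower} with $\ey=D\eps$ and $\eps\to0$. Since $\sqrt{N/M}\ge\Gamma$, it gives $D\gtrsim\sqrt{D\Gamma}$, that is, $D\gtrsim\Gamma$. The claim about $\eps_{\bA}^{(K)}$ follows from $\|\bA_S^\dagger\bE\bs\|_2\le\sqrt3\,\eps_{\bA}^{(K)}\|\bs\|_2$.

For the second part, use half of the rows for a Gaussian matrix with $\delta_K\le1/4$ \cite{Vershynin}. Use the other half for the matrix of Theorem~\ref{pursuit} with $\theta=1/K$, scaled so that its $\|\cdot\|_2^{(K)}$ norm is $1/2$. The stacked matrix has $\delta_K\le1/2$. Run the pursuit on the second half of the measurements after undoing the scaling.
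\end{proof}

\section{Related Works}

The closest works are \cite{HS,CG}. Their bounds are sharp in terms of $\eps_{\bA}^{(K)}$ for a given RIP matrix. Here the tolerance is given and the matrix is free. Corollary~\ref{LS} shows that, for $N\ge K^2$, no matrix with $\delta_K\le1/2$ brings the worst case of (\ref{known}) below the order $\ey+\eps K/\sqrt M$. For nearly linear $M$, and up to logarithms, Theorem~\ref{main} lowers the amplification from $K^{1/2}$ to a constant without noise, and to $K^{1/4}$ when $\eps=\ey$.

Rosenbaum and Tsybakov \cite{RT} bound the entries of $\bE$ in absolute terms and obtain errors proportional to $\|\bs\|_1$. Random perturbations are studied in \cite{LW,BRT} for minimax and algorithmic rates, in \cite{TCG} through Cram\'er--Rao type bounds, and in \cite{KMZ} by the replica method. In the random setting the errors average out, and these works take the matrix or its distribution as given.

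Expander matrices are stable against noise in the $\ell_1$ norm \cite{BGIKS}. Under (\ref{admissible}) with $\ey=0$, this yields $\|\bs-\hat\bs\|_1\lesssim\eps\|\bs\|_1$, which implies only a relative $\ell_2$ error of order $\eps\sqrt K$. Nonnegative RIP matrices, such as those of DeVore \cite{DeVore}, have $\eps_{\bA}^{(K)}\le\eps$. Hence (\ref{known}) already shows that about $K^2$ rows suffice for bounded amplification, up to logarithms. Theorem~\ref{lower} shows that this quadratic cost is necessary for every matrix and algorithm.

Several ingredients of the proofs come from earlier work. Median estimates from sparse sketches appear in \cite{CCF}, and they are used inside a greedy iteration in \cite{BIR}. Matrices with several scales are used for uniform recovery in \cite{GSTV}. Lemma~\ref{flat} adapts the counting arguments with which Chandar \cite{Chandar} and Nelson and Nguyen \cite{NN} bound the column sparsity of RIP matrices. The formula for $\bE^\pm$ is that of Oettli and Prager \cite{OP}. The decoupling argument in Appendix~C follows \cite{Vershynin}.

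\section{Conclusion}

In this paper, the minimax error of sparse recovery under entrywise tolerances and measurement noise is determined once the number of measurements is nearly linear in $K$. The result is sharp up to absolute constants for $N\ge K^2$, and up to a logarithm otherwise. It contains a product term that no matrix, algorithm or support oracle can avoid. A greedy pursuit with replacement attains the bound, so its performance is of oracle order against all oracle designs. The corresponding law for other sparsity bases, and the exact number of measurements needed against tolerances alone, remain open.

\appendix

\section{Proof of Lemma~\ref{median}}

In this appendix, $C$ and $x_0$ do not depend on $\kappa$, $\gamma$ or $C_0$.

\begin{lemma}\label{block}
Let $\bB$ be a block with $m\le N$ and $d\ge128L$. The following hold with probability at least $1-8N^{-2}$.
\begin{enumerate}
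\item[(a)] For every set $Q$ of $n\le m/1300$ rows, at most $32n/d$ columns have $d/8$ or more nonzero entries in $Q$.
\item[(b)] For every set $H$ of $h\le1/(200\vartheta)$ columns, at most $100hL/d$ columns $j$ have $d/8$ or more nonzero entries in rows where some column of $H\setminus\{j\}$ is nonzero.
\item[(c)] Let ${\bf Z}$ be $\bB$ or $|\bB|-\Ex|\bB|$. Let $0<t<1$ and $x=t^2/\vartheta\ge x_0$. If $\|\bv\|_2\le2$, $\|\bv\|_1\le3\sqrt K$ and $\|\bv\|_\infty\le t/400$, then
\[
\#\{i:|({\bf Z}\bv)_i|>t/8\}\le C\left(\frac m{x^2}+\frac{KL}x+\frac{\sqrt KL}t\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $n\ge1$. A given column has $d/8$ or more nonzero entries in a given $Q$ with probability at most $(8\ee n/m)^{d/8}\le(n/(\ee m))^{d/16}$. Put $w=\lceil32n/d\rceil$. The probability that some $Q$ of size $n$ has $w$ such columns is at most
\[
\left(\frac{\ee m}n\right)^nN^w\left(\frac n{\ee m}\right)^{wd/16}\le\left(N\ee^{-d/32}\right)^w\le N^{-3}.
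\]
Summing over $n$ bounds the failure probability by $N^{-2}$.

(b) Let $h\ge1$ and $w=\lceil100hL/d\rceil\le h$. Fix $H$ and a set $W$ of $w$ columns. Let $V_i$ and $U_i$ count the nonzero entries of row $i$ in $W$ and in $H\setminus W$. Put $X_i=V_i$ if $U_i+V_i\ge2$, and $X_i=0$ otherwise. If all columns of $W$ have the stated property, then $\sum_iX_i\ge wd/8$. Using $\Pr(V_i=v)\le(w\vartheta)^v/v!$ and $\Pr(U_i\ge1)\le h\vartheta$,
\[
\Ex\,\ee^{X_i}\le1+\ee hw\vartheta^2+(\ee w\vartheta)^2\le1+11hw\vartheta^2.
\]
The rows are independent, so the event has probability at most $\exp(11h\vartheta wd-wd/8)\le\ee^{-wd/16}\le N^{-6h}$. There are at most $N^{2h}$ pairs $(H,W)$. Summing over $h$ bounds the failure probability by $N^{-2}$.

(c) Fix $\bg\in\{0,\pm1\}^m$ with $n\ge1$ nonzero entries, and let ${\bf Y}={\bf Z}^{\rm T}\bg$. The entries of $\bf Z$ are independent, centered, bounded by one, and of variance at most $\vartheta$. Hence the $Y_j$ are independent, and $\log\Ex\,\ee^{\xi Y_j}\le n\vartheta\phi(|\xi|)$ with $\phi(\xi)=\ee^\xi-1-\xi$. Define
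\[
I_j=\sup_{\xi\ge0}\big(\xi|Y_j|-n\vartheta\phi(\xi)\big).
\]
The Chernoff bound gives $\Pr(I_j\ge q)\le2\ee^{-q}$. Let $I_j^*=I_j$ if $I_j>4L$, and $I_j^*=0$ otherwise. Integrating the tail gives $\Ex\,\ee^{I_j^*/2}\le1+4N^{-2}$, so $\Ex\exp(\sum_jI_j^*/2)\le\ee$. There are at most $(2\ee m/n)^n$ choices of $\bg$ for each $n$. Therefore, with probability at least $1-2\ee N^{-2}$,
\begin{align}\label{rate}
\sum_jI_j^*\le2n\log(2\ee m/n)+6L
\end{align}
for all $\bg$ and both choices of $\bf Z$.

Now let $\bg$ carry the signs of the $n$ entries of ${\bf Z}\bv$ that exceed $t/8$ in magnitude. We may assume $n\ge\max\{m/x^2,L\}$. Then (\ref{rate}) is at most $5n\log x$ for large $x_0$. Take $\xi=200(\log x)/t$, so that $\xi|v_j|\le\frac12\log x$. The definition of $I_j$ and the bound $\phi(y)\le y^2\ee^y$ give
\[
\sum_{j:I_j>4L}|v_jY_j|\le\frac1\xi\sum_j\big(I_j^*+n\vartheta\phi(\xi|v_j|)\big)
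\le\frac{nt}{40}+\frac{800\,nt\log x}{\sqrt x}\le\frac{nt}{16}.
\]
If $I_j\le4L$, then $|Y_j|\le4\sqrt{n\vartheta L}+8L$, because $\phi(y)\le y^2$ on $[0,1]$. Consequently
\[
\frac{nt}8\le\langle\bv,{\bf Y}\rangle\le\frac{nt}{16}+3\sqrt K\left(4\sqrt{n\vartheta L}+8L\right),
\]
which implies $n\le C(KL/x+\sqrt KL/t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{median}]
Lemma~\ref{block} holds for all serving blocks except with probability $8JN^{-2}\le1/(4N)$. Fix a regular pair and a level $l$, and write $t=t_l$ and $x=t^2/\vartheta$. In the serving block,
\[
\bm\rho=\bB(\bz+\bff)+\bw'+\be',\qquad|\bw'|\le|\bB|\bu,\qquad e_i'=\sqrt d\,e_i.
\]
Let $H=\{j:|z_j|+|f_j|+u_j>t/400\}$. Then $|H|\le(800/t)^2\le1/(200\vartheta)$ by (\ref{params}), for large $\kappa$. The vectors $\bv=(\bz+\bff)_{H^c}$ and $\bu_{H^c}$ both satisfy the hypotheses of part (c).

Let $Q$ be the set of rows in which one of
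\[
\bB\bv,\qquad(|\bB|-\Ex|\bB|)\bu_{H^c},\qquad\be'
\]
exceeds $t/8$ in magnitude. Let $n_l$ count the rows where $\be'$ does, so that $n_l\le64\gamma^2m/x$. By part (c) and (\ref{params}), for large $\kappa$,
\[
|Q|\le C\left(\frac m{x^2}+\frac{KL}x+\frac{\sqrt KL}t\right)+n_l\le\frac m{1300}.
\]
Also $\vartheta\|\bu\|_1\le t\gamma/\kappa\le t/8$. Hence $(|\bB|\bu_{H^c})_i\le t/4$ for $i\notin Q$.

Suppose $|f_j|+u_j\le t/2$. Consider a row $i\notin Q$ with $B_{ij}\ne0$ in which all columns of $H\setminus\{j\}$ vanish. If $j\in H$, then $|B_{ij}\rho_i-z_j|\le|f_j|+u_j+t/2\le t$. If $j\notin H$, then $|B_{ij}\rho_i-z_j|\le|z_j|+t/2\le t$. Thus $j\in F_l$ is possible only if at least half of the nonzero entries of column $j$, hence at least $d/4$ of them, lie in $Q$ or share a row with $H\setminus\{j\}$. Parts (a) and (b), with $t^2/d=x/m$, give
\[
t^2|F_l|\le t^2\#\{j:|f_j|+u_j>t/2\}+\frac{32t^2n_l}d
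+C\left(\frac Ld+\frac1x+\frac{KL}m+\frac{\sqrt KLt}d\right).
\]
By (\ref{params}), the last term sums over the levels to at most $C/\kappa$. For the first two terms use $\sum_{l:t_l<y}t_l^2\le4y^2/3$. Each row belongs to only one block, so they sum to at most $C(\|\bff\|_2^2+\|\bu\|_2^2+\|\be\|_2^2)\le C\gamma^2$. Finally $C/\kappa+C\gamma^2\le10^{-6}$ for large $\kappa$ and small $\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{clip}}

Let $\bB$ be the base block, with $m$ rows and $d=\theta m$. Put $\omega=\tau^2/\theta=(44\kappa)^2$ and $\delta=1/(100\omega)$. Let $\mathcal Z$ be the set of $2K$-sparse vectors in the unit ball, and let $\mathcal V=\{\bv\in\mathcal Z:\|\bv\|_\infty\le25\tau\}$.

For $\bv\in\mathcal V$ and $\bz\in\mathcal Z$, write $W_i=(\bB\bv)_i$. Then $\Ex\exp(\pm W_i/(25\tau))\le\exp(\theta/(25\tau)^2)\le\ee$. The variables
\[
W_i\,\psi_\tau((\bB\bz)_i)/\tau^2\qquad\text{and}\qquad(|W_i|-25\tau)_+/\tau
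\]
are bounded in magnitude by $|W_i|/\tau$, so their subexponential norms are at most an absolute constant. By Bernstein's inequality \cite{Vershynin}, the average of either one over the rows is within $\delta/3$ of its mean, except with probability $2\exp(-c\delta^2m)$.

On fixed supports both variables are $2K^2$-Lipschitz in each of $\bv$ and $\bz$, since $\tau^2\ge1/K$. Nets of mesh $\delta/(12K^2)$, taken over all supports, contain at most $(36NK^2/\delta)^{4K}$ pairs. For large $C_0$, with probability at least $1-1/(4N)$, both averages are therefore within $\delta$ of their means on all of $\mathcal V\times\mathcal Z$. Since $\Ex(|W_i|-25\tau)_+\le\Ex W_i^2/(100\tau)\le\theta/(100\tau)$, this gives
\begin{align}
\frac1d\sum_iW_i\psi_\tau((\bB\bz)_i)&\le\frac1\theta\Ex\big[W_1\psi_\tau((\bB\bz)_1)\big]+\frac1{100},\label{dev1}\\
\sum_i(|W_i|-25\tau)_+&\le\frac d{50\tau}.\label{dev2}
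\end{align}

By (\ref{dev2}), $\|\bB\bv\|_1\le26\tau m$ on $\mathcal V$. The entries of a vector in $\mathcal Z$ that exceed $25\tau$ in magnitude have $\ell_1$ norm at most $1/(25\tau)$. With (\ref{degree}), this shows $\|\bB\bv\|_1\le27\tau m$ on $\mathcal Z$. Sorting $\bff$ by magnitude and cutting it into pieces of size $K$ writes it as a sum of $K$-sparse vectors whose $\ell_2$ norms add up to at most $\|\bff\|_2+\|\bff\|_1/\sqrt K$. For a regular pair, $\bm\nu=\bm\rho-\bB\bz$ thus satisfies
\begin{align}\label{nu}
\|\bm\nu\|_1\le27\tau m\left(\|\bff\|_2+\frac{\|\bff\|_1}{\sqrt K}\right)+2d\|\bu\|_1+\sqrt{md}\,\|\be\|_2\le27\tau m\gamma.
\end{align}

Suppose that $\|(\bb-\bz)_T\|_2>1/10$, and let $\bv$ be the unit vector in the direction of $(\bb-\bz)_T$. On $T$ we have $|b_j|\le2\tau$ and $|z_j|\le\tau/2$, so $\bv\in\mathcal V$. By (\ref{dev2}) and (\ref{nu}), removing $\bm\nu$ changes $\langle\bv,\bb\rangle$ by at most
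\begin{align}\label{noisepart}
\frac1d\sum_i|W_i|\min\{|\nu_i|,2\tau\}\le\frac{25\tau\|\bm\nu\|_1}d+\frac1{25}\le675\omega\gamma+\frac1{25}.
\end{align}

It remains to evaluate the mean in (\ref{dev1}). Let $Z_j=(\bB\bz)_1-B_{1j}z_j$, which is symmetric with variance at most $\theta$. Then
\[
\frac1\theta\Ex\big[W_1\psi_\tau((\bB\bz)_1)\big]=\sum_{j\in T}v_j\,\Ex\big[\psi_\tau(z_j+Z_j)-\psi_\tau(Z_j)\big].
\]
The difference in brackets equals $z_j$ when $|Z_j|\le\tau/2$, and it always lies between $0$ and $z_j$. By Chebyshev's inequality, the sum is at most $\langle\bv,\bz\rangle+4/\omega$. Combining this with (\ref{dev1}) and (\ref{noisepart}),
\[
\|(\bb-\bz)_T\|_2=\langle\bv,\bb-\bz\rangle\le\frac1{100}+\frac4\omega+\frac1{25}+675\omega\gamma\le\frac1{10}
\]
for small $\gamma$. This is a contradiction. \qed

\section{Proof of Lemma~\ref{gain}}

Put $\beta=\|\bA\|_2^{(K)}$ and $G=G(\theta)$. Suppose there are $n\ge1$ blocks besides the base block. Their degrees double from one to the next and lie between $d_0$ and $\kappa JL\sqrt K$. Since $J\log(\ee/\theta)\le\log^2(\ee K)\lesssim\sqrt K$,
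\[
n\le2^{n-1}\le\frac{\kappa JL\sqrt K}{d_0}\lesssim\frac{KL}{d_0\log(\ee/\theta)}\lesssim G^2.
\]
By (\ref{degree}), every column of $\bA$ has squared norm at most $2(n+1)\lesssim G^2$. The last bound also holds if $n=0$.

An entry of a block with density $\vartheta$ satisfies
\[
\Ex\,\ee^{\xi B_{ij}}=1+\vartheta(\cosh\xi-1)\le\exp(2\xi^2/q),\qquad q=\log(\ee/\vartheta).
\]
For $|\xi|\ge q/2$ this follows from $|B_{ij}|\le1$. For $|\xi|<q/2$ it follows from $\cosh\xi-1\le\xi^2\ee^{|\xi|}/2$ and $\vartheta\ee^{q/2}\le2/q$. All blocks have $\vartheta\le\sqrt\theta$ and $d\ge d_0$. Hence the entries of $\bA$ are independent and subgaussian with variance parameter $\sigma^2=8/(d_0\log(\ee/\theta))$, and $\sigma\sqrt{KL}\lesssim G$.

Let $S,S'$ be disjoint nonempty sets of size at most $K$, and let $\bv,\bv'$ be unit vectors supported on them. Given $\bA_S$, the variable $\langle\bA\bv,\bA\bv'\rangle$ is subgaussian with variance parameter $\sigma^2\|\bA\bv\|_2^2$. Take a union bound over all $S,S'$ and over $1/4$-nets of the two spheres, which involves at most $\ee^{CKL}$ choices. With probability at least $1-1/(4N)$, all these inner products are at most $C\sigma\sqrt{KL}\,\|\bA\bv\|_2$ in magnitude. It follows that $\|\bA_S^{\rm T}\bA_{S'}\|_2\lesssim G\beta$ for all $S,S'$.

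Finally, let $\bv$ be a $K$-sparse unit vector and let $S$ be a uniformly random subset of its support. Then
\[
\|\bA\bv\|_2^2=\sum_jv_j^2\|\ba_j\|_2^2+4\,\Ex_S\langle\bA\bv_S,\bA\bv_{S^c}\rangle\lesssim G^2+G\beta.
\]
Maximizing over $\bv$ gives $\beta^2\lesssim G^2+G\beta$, so $\beta\lesssim G$. \qed

\end{document}
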